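# When Expressivity Outruns the Landscape: $n-1$ Neurons Are Not Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-hidden-layer network can fit $n$ generic points in $\mathbb R^d$ with $O(n/d)$ neurons, and its loss has no spurious valley once it has $n$ neurons. We ask where, between these two widths, the landscape becomes benign.

First, for tanh, logistic and erf networks on Gaussian inputs with $d^{1+\kappa}\le n\le \mathrm{poly}(d)$, we prove that the width needed to exclude spurious valleys for all labels is **exactly $n$**.

Second, the labels need not be adversarial. For tanh and erf with $n\ge d^{2+\kappa}$, standard Gaussian labels produce, at every width below $n$, a valley whose loss is essentially that of the zero predictor.

Third, bad local minima at finite weights persist up to width $(1-O(1/d))n$ for every analytic non-polynomial activation on generic data with $\binom{d+4}{4}\le n\le\mathrm{poly}(d)$. For ReLU they persist up to width $(n-3d)/2$ on every data set in general position.

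## 1 Introduction

Training a narrow network can fail for two reasons: no parameter fits the data, or the loss surface separates the initial point from the parameters that do. Zhang, Zhang, Hong, Sun and Luo [1] showed that the first obstacle disappears at width about $2n/d$. They also found a small region in which every stationary point is globally optimal. They left open what happens outside that region.

General guarantees for the whole landscape require $n$ neurons [4, 5, 6], which means about $d$ times more parameters than samples. This gap raises two questions.

> **(Q1)** On typical high-dimensional inputs, what is the smallest width at which spurious valleys disappear?
>
> **(Q2)** Does the answer improve when the labels are also typical?

Our contributions are as follows.

- **The exact threshold.** For sigmoidal activations on Gaussian inputs, the answer to (Q1) is $n$. The width-$n$ theorems cannot be improved by even one neuron (Theorem 1(a)).
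- **Typical labels do not help.** For odd sigmoids and $n\ge d^{2+\kappa}$, the threshold remains $n$ under independent Gaussian labels (Theorem 1(b)).
- **Saturation is not the only cause.** All analytic non-polynomial activations, and ReLU, admit bad local minima at finite weights and at widths proportional to $n$ (Theorems 2 and 3).

## 2 Background and Related Works

**Narrow networks.** Memorization with $O(n/d)$ neurons goes back to Baum [2]. See [3] for ReLU and [1] for smooth activations. Several results suggest that optimization also becomes easy near this width. The Jacobian is generically surjective [1, 7], and the tangent kernel has its smallest eigenvalue bounded below after a polylogarithmic increase in width [8]. Most ReLU activation regions contain no bad differentiable local minimum [9]. Gradient descent succeeds experimentally once the parameter count exceeds a constant multiple of $n$ [10]. None of these results controls the whole parameter space.

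**Wide networks.** Venturi, Bandeira and Bruna [4], Li, Ding and Sun [5], and Nguyen [6] exclude bad valleys or basins at width $n$. Ding, Li and Sun [11] show that suboptimal local minima survive at larger widths, but one can leave those without increasing the loss.

**Negative results.** The closest earlier results are the narrow counterexamples in [4, 5], which use specially constructed instances. Other work treats a single neuron [12], teacher–student population losses [13, 14], and minima at infinity for XOR [15]. To our knowledge, no earlier result determines the threshold, or even its order, for a standard non-polynomial activation on typical high-dimensional inputs.

**Borrowed ideas.** Choosing the residual before the labels appears in [11]. The function $g_r$ below is the usual dual certificate for convex neural networks [16]. We count simplices by Gale duality, as in [17, 18], and we use Lueker's subset-sum theorem [19]. The polynomial limit in Appendix C is in the spirit of de Boor and Ron [20].

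## 3 Challenges For Analyzing Narrow Landscapes

We use the model of [1]:

$$f(x;\theta)=\sum_{j=1}^m v_j\sigma(w_j^Tx),\qquad \ell(\theta)=\frac12\sum_{i=1}^n\big(y_i-f(x_i;\theta)\big)^2 .$$

Write $\phi(w)=(\sigma(w^Tx_i))_{i\le n}$ and $g_r(w)=r^T\phi(w)$. At a stationary point with residual $r$ and nonzero outer weights,

$$g_r(w_j)=0,\qquad \nabla g_r(w_j)=0\qquad (j\le m).$$

These are $m(d+1)$ linear equations for $r\in\mathbb R^n$, which suggests that $r=0$ once $md\gg n$. That count is misleading. The gradient equations only locate the neurons at critical points of $g_r$. Each neuron then imposes just one condition on $r$, so a nonzero residual might survive $n-1$ neurons.

To make this precise, let the *neuron space* $\mathcal W$ be one of the following:

- $\mathbb R^d$;
- the unit sphere, for ReLU, with $\|w_j\|$ absorbed into $v_j$;
- the closure of $\phi(\mathbb R^d)$, for bounded $\sigma$, with a neuron identified with its feature vector.

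**Lemma 1.** *Let $r\ne0$. Suppose $\omega_1,\dots,\omega_m\in\mathcal W$ are strict local maximizers of $g_r$ with value $0$, and their features are linearly independent. Let*

$$y=r+\sum_j v_j\phi(\omega_j),\qquad v_j>0 .$$

*Then $(\omega,v)$ is a strict local minimizer of the loss on $\mathcal W^m\times\mathbb R^m$. In the original parameter space, some strict sublevel set has a component on which $\ell\ge\|r\|^2/2$. A local minimizer and a component, both with loss bounded away from zero, persist under small changes of $y$.*

Three difficulties arise in applying the lemma. We need $n-1$ local maxima tied exactly at level zero. Their features must span all of $r^\perp$. Finally, when $y$ is given, its projection onto $r^\perp$ must lie in their positive cone.

## 4 Main Results

### 4.1 Problem Settings and Preliminaries

Throughout, $d\ge2$ and $X$ has rows $x_i^T$. The data are in *general position* if any $d$ or fewer inputs are linearly independent.

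**Definition 1 (Trap).** A *trap* is a connected component of a set $\{\theta:\ell(\theta)<c\}$ on which $\inf\ell>0$.

No continuous path with non-increasing loss leaves a trap. When the network can fit the data, a trap is a spurious valley.

**Assumption 1 (Sigmoidal activation).** We have $\sigma=\sigma_0+\psi$, where $\sigma_0$ is constant and $\psi$ is analytic, odd and strictly increasing. Moreover, $\psi(z)\to1$ and $(1-\psi(2z))/(1-\psi(z))\to0$ as $z\to\infty$.

Up to scaling, this covers tanh, erf and the logistic function.

**Assumption 2 (Inputs).** The $x_i$ are independent $N(0,I_d)$ vectors, and $d^{1+\kappa}\le n\le d^K$ for a fixed $\kappa\in(0,1)$ and a fixed integer $K$.

The next proposition collects known facts [1, 3, 4].

**Proposition 1.** *Let $\sigma$ be analytic and non-polynomial with $X$ outside a null set, or let $\sigma$ be ReLU with $X$ in general position. For every $y$:*

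1. *zero loss is attained if $m\ge2\lceil n/d\rceil$ in the analytic case, or if $m\ge4\lceil n/(d-1)\rceil$ for ReLU;*
2. *there is no trap if $m\ge n$.*

### 4.2 The Exact Threshold

**Theorem 1.** *Under Assumptions 1 and 2, each of the following holds with probability $1-o(1)$ as $d\to\infty$.*

*(a) There is a nonempty open set of labels for which $\ell$ has a trap at every width $1\le m\le n-1$.*

*(b) Suppose also that $\sigma_0=0$ and $n\ge d^{2+\kappa}$. Let $y\sim N(0,I_n)$ be independent of $X$. Then at every width $1\le m\le n-1$ there is a trap on which*

$$\ell\ge\tfrac12\|y\|^2-n^{-38}.$$

*In both cases, a trap exists if and only if $m<n$.*

**Remark 1.** Take $m=n-1$ in (b). The network has almost $nd$ parameters and can fit every label vector. Even so, gradient flow started in a certain open set never improves on the zero predictor by more than $n^{-38}$. With one more neuron, every point has a non-increasing path to zero loss.

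**Remark 2.** These traps are built around saturated neurons. Any sufficiently small positive weight decay creates a finite local minimum inside each of them: minimize the regularized loss over the closure of the trap.

*Proof sketch.* After changing signs, we may assume $y>0$. A saturated neuron is then a local maximizer of $g_r$, for every $r>0$, if it selects a maximal feasible subsystem of the inequalities $w^Tx_i>0$.

Among the exponentially many subsets of about $d$ inputs, some have a nearly exact positive dependence. Such a subset confines a neuron to a thin neighborhood of a low-dimensional subspace. We choose the subset so that prescribed inputs act as independent switches in that subspace. This produces whole combinatorial cubes of local maximizers.

Subset sums along the switches bring their levels close to zero while keeping freedom in every direction of $r^\perp$. A nearest-facet argument then gives exactly $n-1$ ties with positive coefficients. Faces of the resulting simplicial cone give all smaller widths. The full proof is in Appendix B.

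### 4.3 Local Minima at Finite Weights

**Theorem 2.** *For every integer $K$ there is $C_K$ with the following property. Let $\sigma$ be analytic and non-polynomial, and let $\binom{d+4}{4}\le n\le d^K$. For almost every $X$ and every $1\le m\le(1-C_K/d)n$, a nonempty open set of labels gives a local minimum with positive loss and positive definite Hessian.*

**Theorem 3.** *Let $\sigma$ be ReLU and let $X$ be in general position. For every $1\le m\le(n-3d)/2$, a nonempty open set of labels gives a trap containing a local minimum.*

Theorem 2 covers all the activations and input distributions in [1], as well as softplus, GELU and swish. In its range of $n$, the local landscape theorem of [1] therefore has no global extension.

### 4.4 Discussion: Gated Networks

The obstruction depends on the architecture. Consider the gated network $\sum_{j\le m}(a_j^Tx)\sigma(w_j^Tx)$. Combining the rank argument of [1] with the perturbation argument of [5] gives the following.

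**Proposition 2.** *Let $\sigma$ be analytic and non-polynomial. For almost every $X$, the gated network has no trap for any labels once $m\ge n/d$.*

In the setting of Theorem 1, gating thus reduces the width needed for a benign landscape by a factor of about $d$.

## 5 Conclusion

For sigmoidal networks on Gaussian inputs, interpolation becomes possible at width of order $n/d$, while spurious valleys disappear exactly at width $n$. A guarantee for descent paths at intermediate widths must therefore use the initialization, a constraint, or assumptions on the labels.

Our results concern existence. The traps are shallow, and we do not claim that standard initializations reach them. Three questions remain open: Theorem 1(b) for $n\le d^2$, Theorem 1 with biases, and the exact threshold for ReLU.

# Appendix

**Appendix Organization.** Appendix A proves Lemma 1 and the two propositions. Appendices B, C and D prove Theorems 1, 2 and 3. Constants $c,C$ may depend on $\sigma,\kappa,K$, and "polylog" means a fixed power of $\log n$.

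## A Proofs of the Preliminary Statements

**Proof of Lemma 1.** Put $u=\sum_jv_j\phi(\omega_j)$. Let $u'$ be the output at a nearby point $(\omega',v')$. Since $r^Tu=0$,

$$\tfrac12\|y-u'\|^2-\tfrac12\|r\|^2=-\sum_jv_j'g_r(\omega_j')+\tfrac12\|u'-u\|^2. \tag{A.1}$$

Both terms on the right are nonnegative. The first vanishes only if $\omega'=\omega$, and the second then vanishes only if $v'=v$.

Take a small compact neighborhood $U$, and let $c>\|r\|^2/2$ be the minimum loss on its boundary. The original parameters that are represented in $U$ and have loss below $c$ form a nonempty set, which is both open and closed in $\{\ell<c\}$. Its components are therefore traps.

Under small changes of $y$, the minimum over $U$ stays positive and strictly below the boundary minimum. ∎

We use two elementary facts.

- **(F1)** If $F_1,\dots,F_n$ are linearly independent analytic functions on $\mathbb R^d$, then $\det(F_j(x_i))\ne0$ for almost every $X$.
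- **(F2)** If $\sigma$ is analytic and non-polynomial, the functions $\sigma(\lambda_jz)$ with distinct $\lambda_j>0$ are linearly independent. Indeed, a relation would give $\sum_ja_j\lambda_j^k=0$ for infinitely many $k$.

**Proof of Proposition 2.** For $w_j=\lambda_je_1$, the $md$ functions $\sigma(w_j^Tx)\,e_l^Tx$ are independent by (F2). By (F1), for almost every $X$, the linear map from $(a_j)$ to the outputs is onto at this $W=(w_j)$. By analyticity, it is onto for a dense set of $W$.

Every component of $\{\ell<c\}$ is open, so it contains a point with such a $W$. From there, a straight segment in $(a_j)$ decreases the loss to zero. ∎

**Proof of Proposition 1.** For analytic $\sigma$, apply the same rank argument to $\sigma'$. Then $\lceil n/d\rceil$ neurons have a surjective Jacobian. Append copies with opposite outer weights, as in [1]. The output is now zero, so the set of attainable outputs contains a neighborhood of zero. This set is a cone, hence equals $\mathbb R^n$.

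For ReLU, take a block of at most $d-1$ inputs and a vector $w$ orthogonal to exactly those inputs. For small $t>0$, the vector

$$\phi(w+ta)+\phi(w-ta)-\phi(w+tb)-\phi(w-tb)$$

vanishes off the block. On the block it equals $t(|a^Tx_i|-|b^Tx_i|)$, which can be any vector after scaling. This proves part 1.

In both cases the features span $\mathbb R^n$. Suppose $m\ge n$ and the current features have rank below $n$. Move $v$ along a linear dependence until a redundant neuron has zero outer weight, and then move that neuron to increase the rank. The loss stays constant. At rank $n$, move $v$ linearly to an interpolating solution. ∎

## B Proof of Theorem 1

### B.1 Labels and Auxiliary Lemmas

A *switch* is a vector $\delta=\mathbf 1_{A^+}-\mathbf 1_{A^-}$, where $A^+,A^-\subset[n]$ are disjoint sets of size one or two.

Put $k=\lceil\log^4n\rceil$ and $k_0=\lceil8/c_0\rceil$, where $c_0$ is the absolute constant in Lemma B.2. Fix two *banks*. Each consists of $k_0$ *groups* of $k$ switches of the form $e_i-e_j$. All these switches have disjoint supports.

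Draw independent centered Gaussian labels, with standard deviation $\Lambda$ on the banks and $1$ elsewhere. Take $\Lambda=n^2$ for (a) and $\Lambda=1$ for (b). We show that, with joint probability $1-o(1)$, Lemma 1 applies at every width below $n$. Part (a) then follows from Fubini's theorem and the persistence statement in Lemma 1.

Let $\tau=\operatorname{sign}(y)$, and replace $(x_i,y_i)$ by $(\tau_ix_i,|y_i|)$. The loss is unchanged if we now use the features

$$\phi(w)=\sigma_0\tau+\psi(Xw).$$

The new $X$ is Gaussian, $y>0$, and $X,y,\tau$ are independent.

Call $P\subset[n]$ *feasible* if some $w$ has $w^Tx_i>0$ for all $i\in P$. If $P$ is maximal under inclusion, every such $w$ has $w^Tx_i<0$ for $i\notin P$. For maximal $P$, we call $\mathbf 1_P-\mathbf 1_{P^c}$ a *maximal pattern* and $\sigma_0\tau+\mathbf 1_P-\mathbf 1_{P^c}$ an *atom*. Atoms belong to $\mathcal W=\overline{\phi(\mathbb R^d)}$.

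**Lemma B.1.** *With probability $1-o(1)$, every atom is a strict local maximizer of $g_r$ on $\mathcal W$ for every $r>0$.*

*Proof.* With probability $1-o(1)$, $|x_i^Tx_l|\le\|x_i\|^2/2$ for all $i\ne l$. Fix a maximal $P$ and $i\notin P$. Gordan's alternative gives $-x_i=\sum_{l\in P}\lambda_lx_l$ with $\lambda\ge0$. Taking inner products with $x_i$ shows that $\sum_l\lambda_l\ge2$.

Let $\phi(w)$ be close to the corresponding atom $s$, and put $z=\min_{l\in P}w^Tx_l$. Then $z$ is large, and $w^Tx_i\le-2z$ for $i\notin P$. Hence $\|\phi(w)-s\|_\infty=1-\psi(z)$, and

$$r^T(\phi(w)-s)\le-r_{\min}(1-\psi(z))+\|r\|_1(1-\psi(2z))\le-\tfrac12r_{\min}\|\phi(w)-s\|_\infty .$$

This inequality passes to the closure. ∎

Put $\eta=n^{-40}$. Call $r$ *typical* if $n^{-2}\le r_i\le\Lambda\log n$ for all $i$, and each group satisfies:

- $\sum_l|r^T\delta_l|\le\Lambda k$;
- every number in $[-c_0\Lambda k,c_0\Lambda k]$ is within $\eta/2$ of some signed sum $\sum_l\pm r^T\delta_l$.

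**Lemma B.2.** *For a sufficiently small absolute constant $c_0\in(0,1)$, the vector $y$ is typical with probability $1-o(1)$.*

*Proof.* Within a group, the variables $\Delta_l=y^T\delta_l/\Lambda$ are independent. They have $\mathbb E|\Delta_l|<1$ and density bounded below on $[-1,1]$. Only the last condition needs an argument.

Lueker's theorem [19] states that, for $h$ independent uniform variables on $[-1,1]$ and large $h$, with probability at least $1-e^{-ch}$ every point of $[-1/2,1/2]$ is within $e^{-ch}$ of a subset sum.

The law of $\Delta_l$ is a mixture with a uniform component. So the signed sums of the first $\lceil\log^2n\rceil$ variables are $e^{-c\log^2n}$-dense in an interval of length $2$. This interval lies within $O(\log^3n)$ of zero.

Among the remaining variables, sign those with $|\Delta_l|>1/2$ greedily, so that their sum is $O(\log n)$. The others have total absolute value at least $2c_0k$. Flipping their signs one at a time moves the interval across the required range in steps of at most $1$. ∎

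The main geometric input is the following lemma, proved in B.4.

**Lemma B.3 (Cubes of maximal patterns).** *Fix $\nu\in(0,1)$. Let $\bar y\in\mathbb R^n$, let $L\subset[n]$ have size at least $d^{1+2\nu}$, and let $\delta_1,\dots,\delta_t$ be switches with disjoint supports, where $t\le\log^5n$. Assume all of these are independent of $X$.*

*With probability at least $1-n^{-10}$, there is $b\in\{0,\pm1\}^n$ such that*

$$b+\sum_l\chi_l\delta_l\ \text{ is a maximal pattern for every }\chi\in\{\pm1\}^t,$$

*and*

$$|\bar y^Tb|\le C\big(\|\bar y_L\|_1+\|\bar y\|_\infty\log^2n\big).$$

### B.2 Many Atoms Near Level Zero

Round $y$ down to the grid $n^{-8}\mathbb Z^n$, obtaining $\bar y$. Let $L$ index the $\lceil d^{1+\kappa/3}\rceil$ smallest entries of $\bar y$ outside the banks. With probability $1-o(1)$,

$$\|\bar y_L\|_1\le\Lambda,\qquad |\sigma_0\tau^T\bar y|\le\Lambda\log^3n .$$

In case (a), both bounds follow from Gaussian tails. In case (b), $\sigma_0=0$ and $\|\bar y_L\|_1\le C|L|^2/n=o(1)$. This is the only place where the extra hypotheses of (b) are used.

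A *task* consists of one bank together with one further switch whose support avoids that bank. There are $J=O(n^3)$ tasks. Apply Lemma B.3 to each, with $\nu=\kappa/6$, and add $\sigma_0\tau$. For task $j$ we obtain a cube of atoms whose center $b_j$ satisfies $|\bar y^Tb_j|\le C\Lambda\log^3n$.

On a bank, $\sum_l|\bar y^T\delta_l|\ge c_0\Lambda k/2$. We can therefore choose a point

$$\bar s_j=b_j+\sum_l\chi_l^0\delta_l,\qquad \bar y^T\bar s_j=0,\qquad \|\chi^0\|_\infty=O(1/\log n).$$

Make these choices functions of $(X,\tau,\bar y)$, and set them to zero if they are impossible. Define

$$\bar s=\frac1J\sum_j\bar s_j,\qquad \lambda=n^{-20},\qquad r=y-\lambda\bar s.$$

**The vector $r$ is typical with probability $1-o(1)$.** Fix $X$ and $\tau$. On each grid box, the map $y\mapsto r$ is a translation by $O(\lambda)$ in each coordinate. With probability $1-o(1)$, it keeps $y$ in its box and $\|y\|_\infty\le\Lambda\log n$. On that event the map is injective, preserves Lebesgue measure, and changes the density of $y$ by a factor of at most $2$. The claim now follows from Lemma B.2.

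We also have $|r^T\bar s_j|=|(r-\bar y)^T\bar s_j|\le Cn^{-7}$.

Let $\Pi$ be the orthogonal projection onto $r^\perp$, and put

$$\mathcal A=\{\text{atoms }s:\ 0\le r^Ts\le\eta\}.$$

**Lemma B.4.** *The set $\Pi(\operatorname{conv}\mathcal A)$ contains the ball in $r^\perp$ with center $\Pi\bar s$ and radius $\rho=n^{-5}$.*

*Proof.* Fix a unit vector $z\perp r$. For task $j$, define

$$M_j=\min_{\mu\in\mathbb R}\sum_l|(z-\mu r)^T\delta_l|.$$

Let $z'=z-\mu r$ attain the minimum. Comparison with $\mu=0$ gives $|\mu|\sum_l|r^T\delta_l|\le2\sqrt n$, so $|\mu|\le\sqrt n$.

*Step 1: an atom that gains a constant fraction of $M_j$.* By linear programming duality, there is $\chi^*\in[-1,1]^t$ with

$$\sum_l\chi_l^*r^T\delta_l=0,\qquad \sum_l\chi_l^*z'^T\delta_l=M_j.$$

Start at the point of the solid cube with coordinates $\chi^0+\frac{c_0}2\chi^*$. Reserve a group on which $\sum_l|z'^T\delta_l|\le M_j/k_0$.

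Maximize the inner product with $z'$ over the other coordinates, keeping the inner product with $r$ fixed. Some optimal vertex has at most one fractional coordinate. Round that coordinate without decreasing the objective. This changes the inner product with $r$ by $O(\Lambda\log n)$.

Now set the reserved coordinates to zero. The inner product with $r$ has absolute value at most $(c_0/2+o(1))\Lambda k$. By typicality, we can choose signs on the reserved group that bring it into $[0,\eta]$. In total, changing the reserved coordinates costs at most $2M_j/k_0$ in the objective. We obtain $s\in\mathcal A$ with

$$z^Ts\ge z^T\bar s_j+\frac{c_0}4M_j-Cn^{-6.5}. \tag{B.1}$$

*Step 2: some $M_j$ is large.* Put $M=\max_jM_j$. In bank $h\in\{1,2\}$, choose a switch $\delta^h$ with $|r^T\delta^h|\ge c_0\Lambda/2$. Set $\mu_h=z^T\delta^h/r^T\delta^h$.

In any task that uses bank $h$, the optimal $\mu$ is within $CM/\Lambda$ of $\mu_h$. Thus

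$$|(z-\mu_hr)^T\delta|\le CM\log n$$

for every switch $\delta$ that avoids bank $h$.

Writing $e_i=(e_i+e_a-e_b)-(e_a-e_b)$ gives $|z_i-\mu_hr_i|\le CM\log n$ for all $i$ outside bank $h$. Taking $h=1$ and $\delta=\delta^2$ gives $|\mu_1-\mu_2|\le CM\log n/\Lambda$. Hence $\|z-\mu_1r\|_\infty\le CM\log^2n$. Since $\|z-\mu_1r\|\ge1$, it follows that $M\ge1/n$.

Averaging (B.1) over the $O(n^3)$ tasks gives $\max_{s\in\mathcal A}z^Ts\ge z^T\bar s+n^{-5}$. This holds for every unit $z\perp r$, which proves the lemma. ∎

### B.3 Exact Ties at Every Width

Put $e=r/\|r\|$ and $H=e^Ty$, so that $\|r\|/2\le H\le2\|r\|$. On $\Pi(\operatorname{cone}\mathcal A)$, define

$$F(x)=\min\{e^Tu:\ u\in\operatorname{cone}\mathcal A,\ \Pi u=x\}.$$

This function is nonnegative, convex, positively homogeneous and piecewise linear. Since $\Pi y=\lambda\Pi\bar s$, Lemma B.4 shows that $F$ is defined on the ball of radius $\lambda\rho$ about $\Pi y$. On that ball, $F\le\lambda\eta/\|r\|$.

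Minimize over this ball the squared distance from $y$ to the graph of $F$:

$$\|x-\Pi y\|^2+(H-F(x))^2 .$$

At the center, the value is at most $H^2$. On the boundary, it is at least $H^2+\lambda^2\rho^2-4\lambda\eta>H^2$. So there is an interior minimizer $x^*$.

Choose a linear function $F_0\le F$ that agrees with $F$ on a full-dimensional cone containing $x^*$. Since $F_0\le F<H$, the point $x^*$ still minimizes the distance when $F$ is replaced by $F_0$. Therefore

$$u^*=x^*+F(x^*)e$$

is the orthogonal projection of $y$ onto the linear hyperplane $\mathcal H=\operatorname{graph}F_0$. Also, $\|u^*\|\le n^{-19}$.

Every atom in $\mathcal A$ lies on or above $\mathcal H$. Hence each point common to the two graphs is a nonnegative combination of atoms in $\mathcal H$. These atoms span $\mathcal H$, and their cone contains $u^*$.

Only finitely many subspaces are spanned by vectors from $\sigma_0\tau+\{\pm1\}^n$. Almost surely, the projection of $y$ onto any one of them lies in no smaller one. Carathéodory's theorem therefore expresses $u^*$ as a strictly positive combination of exactly $n-1$ independent atoms $s_1,\dots,s_{n-1}$ in $\mathcal H$.

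Fix $1\le m\le n-1$. Let $u_m$ be a closest point to $y$ among the nonnegative combinations of at most $m$ of these atoms. We claim that $u_m$ uses exactly $m$ of them. Otherwise, $(y-u_m)^Ts_j\le0$ for every $j$, with equality for the atoms used. Then $u_m$ would be the projection of $y$ onto their whole cone. That projection is $u^*$, which needs $n-1$ atoms, a contradiction.

The residual $y-u_m$ is orthogonal to the $m$ atoms used. Thus $u_m$ is the projection of $y$ onto a subspace of $\mathcal H$, and

$$\|u_m\|\le\|u^*\|\le n^{-19}<\min_iy_i.$$

So the residual is positive. Lemmas B.1 and 1 now give a trap on which

$$\ell\ge\tfrac12\|y-u_m\|^2=\tfrac12\|y\|^2-\tfrac12\|u_m\|^2 .$$

Together with Proposition 1, this proves Theorem 1. ∎

### B.4 Proof of Lemma B.3

**Notation.** Write $\delta_l=\mathbf 1_{A_l^+}-\mathbf 1_{A_l^-}$. For each $l$, choose two *wall* indices from $L$, all distinct and outside the switches. Let $S$ consist of the switch indices and the walls. Choose $\lceil\log^2n\rceil$ disjoint *pools* in $L\setminus S$, each of size $N=\lceil d^{1+\nu}\rceil$. Set

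$$D=d-t-2,\qquad R=\exp(d^{1-\nu/3}),\qquad \epsilon=R^{-20},\qquad j_0=\lceil d^{1-\nu/4}\rceil.$$

Split $x_i=(x_i',x_i'')\in\mathbb R^D\times\mathbb R^{t+2}$. Except with probability $n^{-\omega(1)}$, the singular values of $X_S'$ lie in $[0.9\sqrt d,1.1\sqrt d]$, and the entries of $X_S''$ are bounded by $\log n$. Condition on such an $X_S$, and fix a pool $I$.

For $G\subset I$ of size $D+1$, let $o$ be its smallest index and let $G_0=G\setminus\{o\}$. For $i\notin G_0$, define $\beta_i$ and $\xi_i$ by

$$x_i=\sum_{l\in G_0}\beta_{il}x_l+(0,\xi_i).$$

As coordinates for $w$, use $\zeta=(w^Tx_l)_{l\in G_0}$ and $a=w''=(a_1,\dots,a_t,p,q)$. Then

$$w^Tx_i=\beta_i^T\zeta+\xi_i^Ta. \tag{B.2}$$

Indices outside $G\cup S$ are called *ordinary*. We seek $G$ with three properties.

**(G1)** $\beta_{ol}\le-1/R$ for all $l\in G_0$, and $\|(X'_{G_0})^{-1}\|\le R$.

**(G2)** For $i\in S\cup\{o\}$, the form $\xi_i^Ta$ is within $\epsilon^3\|a\|$ of the following target:

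| Index | Target form |
|---|---|
| $i\in A_l^\pm$ | $\pm a_l-\epsilon p$ |
| the two walls of switch $l$ | $\pm a_l+3\epsilon p$ |
| $o$ | $\epsilon^2p$ |

**(G3)** For distinct ordinary $i,j$, we have $|\xi_{iq}|\ge R^{-1}$ and $|\xi_{ip}\xi_{jq}-\xi_{jp}\xi_{iq}|\ge R^{-2}$.

**Step 1: many positive dependencies.** Call $G$ *positive* if $0\in\operatorname{conv}\{x_i':i\in G\}$. Almost surely, this is equivalent to $\beta_o<0$.

By the VC inequality, with probability $1-o(1)$, every open halfspace through the origin contains more than $h=\lfloor N/2-C\sqrt{Nd}\rfloor$ of the points $x_i'$, $i\in I$.

We use the following standard consequence of Gale duality [17]. Under this condition, the complements of the positive sets are the facets of a simplicial $(N-D-1)$-polytope with $N$ vertices, in which every $h$ vertices form a face. Its $h$-vector is nonnegative, has $i$-th entry $\binom{D+i}{i}$ for $i\le h$, and sums to the number of facets.

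The number of positive sets is therefore at least

$$\binom{D+h+1}{D+1}\ge M_0\exp(-Cd^{1-\nu/2}),\qquad M_0=2^{-D}\binom N{D+1}. \tag{B.3}$$

**Step 2: most positive sets are regular.** The space

$$E_G=\Big\{c\in\mathbb R^G:\sum_{l\in G}c_lx_l'\in\operatorname{span}(x_i':i\in S)\Big\}$$

is a uniformly distributed subspace of dimension $|S|+1$. Call $G$ *regular* if:

- $|\beta_{ol}|\ge1/R$ for all $l$, $\|(X'_{G_0})^{-1}\|\le R$, and $\|X'_{G_0}\|\le3\sqrt d$;
- the singular values of $X'_{S\cup\{o\}}$ lie in $[\sqrt d/2,2\sqrt d]$;
- every unit vector of $E_G$ has norm at most $d^{-\nu/10}$ on every set of $j_0$ coordinates.

A fixed $G$ is irregular with probability at most $Cd/R$. For the first two conditions, each $\beta_{ol}$ is standard Cauchy, and the remaining requirements follow from standard Gaussian singular value bounds. For the third, represent $E_G$ as the range of a Gaussian matrix and take a union bound over coordinate sets. This gives the bound $C\sqrt{j_0\log d/d}$, except with probability $e^{-j_0}$.

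Regularity is invariant under the flips $x_i'\mapsto-x_i'$, and exactly two of the $2^{D+1}$ sign choices make $G$ positive. The expected number of irregular positive sets is therefore at most $CM_0d/R$.

The same flips show that two sets with $j$ common elements are both positive with probability at most $2^{-2D+j}$. The expected number of positive pairs with overlap greater than $j_0$ is thus at most

$$M_0^2\sum_{j>j_0}\Big(\frac{2ed^2}{jN}\Big)^j\le M_0^2e^{-j_0}.$$

Let $\mathcal G$ be the family of regular positive sets. By (B.3) and Markov's inequality, with probability $1-o(1)$, this family is nonempty and at most an $e^{-j_0/2}$ fraction of its ordered pairs overlap in more than $j_0$ elements. Every member satisfies (G1).

**Step 3: prescribing the forms.** Condition on $X_I'$. The matrix $X_I''$ is still standard Gaussian. Let $U_G$ be an orthonormal basis matrix for $E_G$, padded with zero rows outside $G$. Put $Y_G=U_G^TX_I''$.

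The family $(\xi_i)_{i\in S\cup\{o\}}$ is an invertible affine function of $Y_G$, whose linear part has norm at most $R^2$. The matrix $(\beta_i^T)_{i\in S\cup\{o\}}$ has smallest singular value at least $1/6$. So any values allowed by (G2) can be produced with $x_o''=0$ and $\|X''_{G_0}\|_F\le\mathrm{polylog}$.

Consequently, (G2) confines $Y_G$ to a ball of polylogarithmic radius about zero, and it holds on some ball of radius $\epsilon^3R^{-2}$. Its probability $\pi_G$ therefore satisfies

$$\pi_G\ge R^{-\mathrm{polylog}}=e^{-o(j_0)}.$$

If $|G\cap G'|\le j_0$, regularity gives $\|U_G^TU_{G'}\|\le d^{-\nu/5}$. The Gaussian matrices $Y_G,Y_{G'}$ have polylogarithmically many entries. On the relevant balls, their joint density is thus at most

$$\exp(d^{-\nu/5}\,\mathrm{polylog})=1+o(1)$$

times the product of their densities. It follows that

$$Z=\frac1{|\mathcal G|}\sum_{G\in\mathcal G}\frac{\mathbf 1\{G\text{ satisfies (G2)}\}}{\pi_G}$$

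has $\mathbb EZ=1$ and $\mathbb EZ^2\le1+o(1)+e^{-j_0/2+o(j_0)}$. Hence $Z\ge1/2$ with probability $1-o(1)$.

Given $X'$ and $X_G''$, the ordinary $\xi_i$ are independent Gaussians with identity covariance. So (G3) fails with conditional probability at most $Cn^2/R$. This also bounds the expected contribution to $Z$ from sets that violate (G3) inside the pool.

Thus, with probability at least $1/2$, the pool contains a set satisfying (G1), (G2), and (G3) for the indices in the pool.

**Step 4: points outside the pool.** Select such a set using only $X_{I\cup S}$. Call the indices outside $I\cup S$ *fresh*; there are at least $n/2$ of them. They are independent of the selection, so (G3) holds in full except with probability $Cn^2/R$.

Give each ordinary index the *breakpoint* $\vartheta_i=-\xi_{ip}/\xi_{iq}$ and the *orientation* $\operatorname{sign}\xi_{iq}$. For a fresh index, the flip $x_i\mapsto-x_i$ preserves the breakpoint and reverses the orientation. Given the breakpoints, the fresh orientations are therefore independent fair signs.

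Except with probability $n^{-\omega(1)}$, every run of $\lceil\log^2n\rceil$ consecutive fresh breakpoints contains orientation $+$ followed by orientation $-$. Between these two, there are adjacent ordinary breakpoints oriented $+,-$. Call the interval between such adjacent breakpoints a *peak*.

The pools are independent given $X_S$. With probability $1-n^{-\omega(1)}$, at least one pool yields a set with all the properties above, and $\|x_i\|\le2\sqrt d$ for all $i$. Fix this set. Then

$$\|\beta_i\|,\|\xi_i\|\le R^2,\qquad |\vartheta_i|\le R^3,\qquad |\vartheta_i-\vartheta_j|\ge R^{-6}.$$

**Step 5: every peak gives a cube.** Fix a peak $(\vartheta_i,\vartheta_j)$ with midpoint $\vartheta$. Let $b$ equal $1$ on $G$ and on the walls, and $0$ on the switches. At an ordinary index $u$, let

$$b_u=\operatorname{sign}\big(\xi_{uq}(\vartheta-\vartheta_u)\big).$$

Fix $\chi\in\{\pm1\}^t$. Take $p=1$, $q=\vartheta$, $a_l=2\epsilon\chi_l$, and sufficiently small $\zeta>0$. By (B.2), (G2) and (G3), this $w$ realizes the pattern $b+\sum_l\chi_l\delta_l$.

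To prove maximality, let $w$ be positive on all the positive indices of this pattern. We show that it is negative on the rest.

Positivity on $G$ and (G1) force $a\ne0$, so normalize $\|a\|=1$. The inequality at $o$ gives $\|\zeta\|_1\le2R\epsilon^2$. The first term in (B.2) is therefore always $O(R^3\epsilon^2)$. The walls then give

$$|a_l|\le4\epsilon,\qquad p\ge-O(R^3\epsilon).$$

For ordinary $u$, it follows that

$$w^Tx_u=\xi_{uq}(q-\vartheta_up)+O(R^3\epsilon). \tag{B.4}$$

The two endpoints of the peak give

$$\vartheta_ip-O(R^4\epsilon)\le q\le\vartheta_jp+O(R^4\epsilon).$$

Since $p^2+q^2=1-o(1)$, we get $p\ge R^{-3}/2$. So $q/p$ lies within $O(R^7\epsilon)$ of the peak. For every other ordinary index, the main term in (B.4) has sign $b_u$ and magnitude at least $R^{-10}/4$, which dominates the error.

Finally, for $u\in A_l^+$ and $u'\in A_l^-$,

$$w^Tx_u+w^Tx_{u'}=-2\epsilon p+O(R^3\epsilon^2)<0.$$

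So the unselected side of each switch is negative. The pattern is maximal.

**Step 6: choosing the peak.** Consider

$$\Gamma(\vartheta)=\sum_{u\text{ ordinary}}\bar y_u\operatorname{sign}\big(\xi_{uq}(\vartheta-\vartheta_u)\big).$$

We have $\Gamma(-\infty)=-\Gamma(\infty)$, and each jump is at most $2\|\bar y\|_\infty$. Hence $|\Gamma|\le2\|\bar y\|_\infty$ on some interval.

By Step 4, we can reach a peak from this interval after crossing at most $\lceil\log^2n\rceil$ fresh breakpoints. All other crossed indices lie in $L$, as do $G$ and the walls. The vector $b$ for this peak therefore satisfies the stated bound. ∎

## C Proof of Theorem 2

We may assume $d$ is large in terms of $K$, by enlarging $C_K$.

**Prescribing Taylor coefficients.** For a multi-index $\mu$, put

$$F_\mu(x)=\partial_w^\mu\sigma(w^Tx)\big|_{w=e_1}=\sigma^{(|\mu|)}(e_1^Tx)\,x^\mu .$$

These functions are linearly independent. To see this, group a relation by $(\mu_2,\dots,\mu_d)$. Each group gives an identity

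$$\sum_ja_jz^j\sigma^{(h+j)}(z)=0.$$

The polynomial $\sum_ja_j\,s(s-1)\cdots(s-j+1)$ must then vanish at every integer $s$ for which the $s$-th Taylor coefficient of $\sigma^{(h)}$ is nonzero. There are infinitely many such $s$, so all $a_j$ vanish.

Choose $4\le k\le K$ with $\binom{d+k}k\le n<\binom{d+k+1}{k+1}$. Form a list $\mathcal M$ of $n$ monomials. Include all monomials of degree at most $k$. Then add monomials of degree $k+1$, taking the multilinear ones first.

There are $O_K(d^{j-1})$ non-multilinear monomials of degree $j\le k+1$. Those of degree $k+1$ enter the list only if $n\ge\binom d{k+1}$. So the number $m_1$ of multilinear members of $\mathcal M$ is at least $(1-C_K/d)n$.

By (F1), for almost every $X$, the Taylor coefficients of $g_r$ at $e_1$ indexed by $\mathcal M$ can be prescribed arbitrarily. For $a\in\mathbb R^{\mathcal M}$, choose $r(a,\delta)$ so that these coefficients are $\delta^{k+1-|\mu|}a_\mu$. By Taylor's theorem,

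$$Q(\omega;a,\delta)=\delta^{-(k+1)}g_{r(a,\delta)}(e_1+\delta\omega)$$

extends smoothly to $\delta=0$. At $\delta=0$ it equals $\sum_{\mu\in\mathcal M}a_\mu\omega^\mu$ plus monomials of degree $k+1$ outside $\mathcal M$. The coefficients of those extra monomials are linear in the degree-$(k+1)$ part of $a$.

**Creating ties.** Let $a^0$ be the coefficient vector of

$$-\sum_{l=1}^d(\omega_l^2-1)^2.$$

Then $Q(\cdot;a^0,0)$ is exactly this quartic. Every point of $\{\pm1\}^d$ is a nondegenerate maximum with value zero.

The linear map $a\mapsto Q(\cdot;a,0)|_{\{\pm1\}^d}$ has rank at least $m_1$. Indeed, its range contains every Walsh function of degree at most $k$. Each listed multilinear monomial of degree $k+1$ contributes its own Walsh function, modulo Walsh functions that are unlisted or of lower degree.

For $m\le m_1$, choose $m$ vertices at which the evaluation map is onto $\mathbb R^m$. The corresponding maxima continue smoothly in $(a,\delta)$. The derivative of their values with respect to $a$ is this surjective evaluation map. By the implicit function theorem, for small $\delta\ne0$ we can choose $a$ near $a^0$ so that all $m$ values are zero.

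We obtain $r\ne0$ and $m$ nondegenerate maxima $w_j$ of $g_r$, all with value zero. Surjectivity of evaluation persists, so the features $\phi(w_j)$ are independent.

Apply Lemma 1. In (A.1), the Hessian of the first term is positive definite in $w$ and has no terms involving $v$. The Hessian of the second term is positive semidefinite, and it is positive definite on directions that change only $v$. Their sum is positive definite. This nondegenerate minimum persists for nearby labels. ∎

## D Proof of Theorem 3

Let $G$ be a set of $d-2$ indices, and let $V$ be the plane orthogonal to those inputs. By general position, the other inputs define pairwise independent linear forms on $V$. Choose a basis $p,q$ of $V$ with $q^Tx_i\ne0$ for $i\notin G$.

Along the line $w(\vartheta)=p+\vartheta q$, these $n-d+2$ forms change sign at distinct breakpoints. Consider the first $2d$ breakpoints. After replacing $(p,q)$ by $(-p,-q)$ if necessary, at least $d$ of the corresponding forms are positive at all later values of $\vartheta$. Let $B$ index $d$ of them. These inputs form a basis of $\mathbb R^d$.

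Let $\vartheta_1<\dots<\vartheta_{2m-1}$ be the next breakpoints, belonging to indices $i_1,\dots,i_{2m-1}$. Choose a continuous piecewise linear function $h$ with kinks only at these points. Require it to vanish at the odd-numbered points and to be negative everywhere else.

Any continuous piecewise linear function with these kinks can be written as

$$h(\vartheta)=\sum_sc_s\big(w(\vartheta)^Tx_{i_s}\big)_++a^Tw(\vartheta).$$

Define

$$g(w)=\sum_sc_s(w^Tx_{i_s})_++a^Tw-A\sum_{l\in G}|w^Tx_l|.$$

The first two terms are Lipschitz, and the last sum is at least a positive multiple of $\operatorname{dist}(w,V)$. For large $A$, therefore,

$$g(w)\le g(\Pi_Vw)-\operatorname{dist}(w,V).$$

So the direction of each $w_j=w(\vartheta_{2j-1})$ is a strict local maximizer of $g$ on the sphere, with value zero.

The forms indexed by $B$ are positive near every $w_j$. Near these points, every linear function is therefore a single fixed combination of the functions $(w^Tx_i)_+$, $i\in B$. Since $|z|=2z_+-z$, there is one vector $r\ne0$ such that $g=g_r$ near all the $w_j$.

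The same representation allows arbitrary values of $h$ at the odd-numbered breakpoints. Hence the map $r\mapsto(g_r(w_j))_{j\le m}$ is onto, and the features are independent. Lemma 1 completes the proof. ∎
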